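# Counting Stable Centroidal Voronoi Tessellations — Exponential Multiplicity on Flat Two-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

Descent algorithms for centroidal Voronoi tessellation (CVT) search for local minimizers of the CVT energy, called stable CVTs. Experiments have long suggested that these are very numerous. We determine the exponential order of their number for constant density on any flat two-dimensional torus. For all large $n$, the number of combinatorially distinct stable CVTs with $n$ seeds lies between $e^{cn}$ and $e^{Cn}$. More precisely, for $n^{-2/5}\le\varepsilon\le1/2$, the logarithm of the number of those within a factor $1+\varepsilon$ of the minimal energy has order $n\varepsilon\log(1/\varepsilon)$. The proof constructs a defect of the hexagonal lattice that is held in place by conservation of the number of seeds. A multiscale argument then keeps a positive density of such defects stable despite their long-range interaction. Domains with boundary and nonconstant densities are not covered.

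Key Words: centroidal Voronoi tessellation, stable CVT, energy landscape, quantization, dislocations, geometric rigidity

## 1. INTRODUCTION

A *centroidal Voronoi tessellation (CVT)* is a Voronoi tessellation in which every seed is the center of mass of its cell. CVTs are used in quantization, clustering and mesh generation [Du et al. 1999]. They are the critical points of an energy, and a CVT is *stable* if it is a local minimizer of that energy.

Liu et al. [2008] proved that the energy is $C^2$ on convex planar domains with smooth density, and used quasi-Newton methods to find stable CVTs quickly. They named the abundance of local minimizers as the obstacle to finding an optimal one. This abundance is easy to observe, but we know of no proof that the number of local minimizers grows faster than polynomially for constant density on a fixed domain. It is a genuinely multidimensional effect: on a circle with constant density the CVT is unique up to rotation.

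The natural way to produce many local minimizers is to scatter defects in a hexagonal lattice. There are two obstacles. First, the energy is smooth across changes of the Voronoi diagram, so nothing evident prevents defects from sliding together and merging. Second, the strain caused by a defect decays like the inverse square of the distance, which is not summable in the plane.

For constant density on a flat two-dimensional torus, our contributions are the following:

—the number of combinatorial types of stable CVTs is shown to be exponential in the number of seeds;

—the logarithm of the number of nearly optimal types is determined up to constant factors, down to relative energy $n^{-2/5}$;

—both obstacles are overcome without knowing the structure of a defect core and without assuming that its Hessian is nondegenerate.

Section 2 reviews the background and Section 3 states the results. Section 4 localizes the energy and proves the upper bounds. Section 5 describes the defect, and Section 6 proves the lower bounds. We conclude in Section 7. The two longest proofs are in the appendices.

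## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

Let $T$ be the quotient of the Euclidean plane by a lattice. For $\mathbf X=(x_i)_{i=1}^n\in T^n$, the CVT energy with constant density is

$$F(\mathbf X)=\int_T\min_i\operatorname{dist}(x,x_i)^2\,dx .$$

It is continuous on $T^n$, and we denote its minimum by $F_{\min}$. A local minimizer has distinct seeds, since moving one of two coincident seeds slightly lowers $F$. Voronoi cells are always taken in the periodic lift to the plane.

DEFINITION 1. *A* stable CVT *is the Voronoi tessellation of a local minimizer of $F$. Two tessellations have the same* type *if they are isomorphic as cell decompositions of the torus, with the seeds unlabeled.*

Translations, symmetries of $T$ and permutations of the seeds therefore do not create new types.

### 2.2 The energy landscape

In one dimension, log-concave densities have a unique locally optimal quantizer [Kieffer 1983]. Urschel [2017] studies the failure of uniqueness in higher dimensions. The numerical evidence for a complicated landscape includes [Lu et al. 2012] and, on flat tori, [Zhang et al. 2012; Gonzalez et al. 2020]. Stillinger [1999] gives a physical argument that particle systems in general have exponentially many local minima.

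Rigorous stability results for large CVTs concern perfect lattices. See [Caglioti et al. 2018] for the hexagonal lattice and [Aydın and Iacobelli 2026; Luo and Xie 2026] for the body-centered cubic lattice.

### 2.3 Elastic point of view

The closest results on stable defects concern screw dislocations in scalar lattice models. Hudson and Ortner [2014] construct stable configurations from the assumption that a single core is strongly stable, with a separation depending on the number of cores. Alicandro et al. [2014] obtain local minimizers from barriers that follow from assumptions on the potential. We use neither kind of information.

We borrow several tools. The cell inequality of Section 4 is the classical argument for the hexagon theorem [Fejes Tóth 1953; Newman 1982], localized as in [Bourne et al. 2014]. That an edge dislocation can glide but cannot climb without exchanging mass is a classical principle [Hirth and Lothe 1982]. Growing balls come from [Sandier 1998; Jerrard 1999] and were applied to edge dislocations in [De Luca et al. 2012]. Appendix B uses polarization fields [Hashin and Shtrikman 1962] and the duality of [Toland 1978].

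We also use the following rigidity estimate [Müller et al. 2014], which extends [Friesecke et al. 2002]. Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. If the row-wise curl of $M\in L^2(\Omega;\mathbb R^{2\times2})$ is a finite measure, then for some rotation $O$

$$\|M-O\|_{L^2}\le C_\Omega\big(\|\operatorname{dist}(M,SO(2))\|_{L^2}+|\operatorname{curl}M|(\Omega)\big).\tag{1}$$

The constant is unchanged by similarities of $\Omega$.

## 3. NUMBER OF STABLE CVTS

Let $\mathcal N(n)$ be the number of types of stable CVTs of $T$ with $n$ seeds. Let $\mathcal N(n,\varepsilon)$ be the number of types of those with $F\le(1+\varepsilon)F_{\min}$.

THEOREM 1. *For every flat two-dimensional torus with constant density there are $c,C>0$ such that, for all sufficiently large $n$,*

$$e^{cn}\le\mathcal N(n)\le e^{Cn}.$$

THEOREM 2. *In the same setting there are $c,C>0$ such that, for all sufficiently large $n$ and all $\varepsilon\in[n^{-2/5},1/2]$,*

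$$c\,n\varepsilon\log(1/\varepsilon)\le\log\mathcal N(n,\varepsilon)\le C\,n\varepsilon\log(1/\varepsilon).$$

The lower bound of Theorem 1 follows from the case $\varepsilon=1/2$ of Theorem 2.

REMARK 1. *Comparing the two theorems gives $\varepsilon_0,c'>0$ with $\mathcal N(n,\varepsilon_0)\le e^{-c'n}\mathcal N(n)$ for large $n$. Thus all but an exponentially small fraction of the stable types miss the optimal energy by a fixed factor.*

The proof uses parameters $\eta,R,\tau,S,L$, chosen in this order, with $\eta$ and $\tau$ small and the others large. Constants, including those implied by $\lesssim$, may depend on $T$. They are independent of $\eta$ except in Lemma 1(b), Lemma 2, Sections 4.2 and 6.4, and Appendix A. A constant $C_R$ may depend on $\eta$ and $R$ but not on the later parameters.

## 4. CELL ENERGY AND ELASTICITY

### 4.1 Excess of a cell

Identify the plane with $\mathbb C$ and write $x\times x'=\operatorname{Im}(\bar xx')$. Let $\omega=e^{2\pi\mathrm i/3}$ and $\Lambda=\mathbb Z+\mathbb Z\omega$. Let $U$ be the set of six unit vectors of $\Lambda$, and let $a=\sqrt3/2$ be the area per site.

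For a seed $x$ with bounded cell $V$, put

$$I_V=\int_V|x'-x|^2dx',\qquad \varkappa=\sum_{v\text{ vertex of }V}\Big(3-\frac6{\deg v}\Big),\qquad \mu_j=\frac{3j\sin(2\pi/j)}{2+\cos(2\pi/j)}.$$

Note that $\varkappa$ is at least the number of sides of $V$. The *excess* of $x$ is

$$e(x)=\frac{\mu_6I_V}{a^2}-\frac{2|V|}a+1+\frac{\varkappa-6}{150},$$

and $E$ denotes the sum of all excesses. On a torus Euler's formula gives $\sum\varkappa=6n$, so

$$E=\mu_6F/a^2-2|T|/a+n.\tag{2}$$

A seed is *regular* if its cell is a hexagon with vertices of degree three, and its neighbors are $x+p_u$, $u\in U$, with $\max_u|p_u-Ou|\le\eta$ for some rotation $O$. It is *$\eta$-aligned* if $O$ can be taken to be the identity $I$. The excess of such a hexagon is a smooth function $W(\mathbf d)$ of $\mathbf d=(p_u-u)_{u\in U}$.

LEMMA 1. *(a) Always $e\ge0$. Near the regular hexagons, $W(\mathbf d)\asymp\min_O\sum_u|p_u-Ou|^2$.*

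*(b) There is $c_0=c_0(\eta)>0$ such that every irregular seed has $e\ge c_0(1+I_V+\varkappa)$.*

PROOF: Cut a $j$-sided cell into triangles with apex $x$, areas $A_i$ and apex angles $\alpha_i$. Let $\beta_i$ be twice the angle between the altitude and the bisector at $x$. Put $\psi(\alpha)=3\sin\alpha/(2+\cos\alpha)$, which has $\psi''<0$ on $(0,\pi)$. Integration in polar coordinates, the Cauchy–Schwarz inequality and concavity give

$$I_V=\sum_iA_i^2\Big(\cot\alpha_i+\frac{2\sin\alpha_i}{3(\cos\alpha_i+\cos\beta_i)}\Big)\ge\sum_i\frac{A_i^2}{\psi(\alpha_i)}\ge\frac{|V|^2}{\sum_i\psi(\alpha_i)}\ge\frac{|V|^2}{\mu_j}.$$

Minimizing over $|V|$ yields $e\ge1-\mu_j/\mu_6+(\varkappa-6)/150$. The values $\mu_3,\dots,\mu_7$ are $5.196\ldots$, $6$, $6.178\ldots$, $6.235\ldots$, $6.258\ldots$, and $\mu_j<2\pi$ always. Hence $e$ exceeds a positive constant unless $j=\varkappa=6$.

In that case $e$ is $(|V|/a-1)^2$ plus a multiple of the deficits in the three inequalities. For small $e$ these deficits control, in reverse order, $\sum(\alpha_i-\pi/3)^2$, $\sum(A_i-|V|/6)^2$ and $\sum\beta_i^2$. So $V$ is within $O(\sqrt e)$ of a regular hexagon of area $a$ centered at $x$. Since $W$ is smooth and vanishes at these hexagons, (a) follows.

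It also follows that $e\ge c(\eta)$ for irregular seeds. Finally $|V|^2\le2\pi I_V$ gives $e\ge c(I_V+\varkappa)-C$, which proves (b). □

Scaling $T$ to area $na$ in (2) gives

$$F\ge F_{\rm hex}:=|T|^2/(\mu_6n).$$

By (a) and the Morse–Bott lemma, $W=|G|^2$ near $0$ for a smooth vector-valued map $G$ with $G(0)=0$. The kernel of $G_1=DG(0)$ consists of the infinitesimal rotations $(\mathrm itu)_u$. For a $2\times2$ matrix $H$ put

$$q(\mathbf d)=|G_1\mathbf d|^2,\qquad\widehat H=-G_1\big((Hu)_u\big),\qquad Q(H)=|\widehat H|^2/a.$$

The form $Q$ depends only on $\operatorname{sym}H$ and is positive definite on symmetric matrices. It is invariant under rotation by $\pi/3$, and is therefore the energy density of an isotropic elastic medium.

### 4.2 The upper bounds

There are at most $e^{Ck}$ maps on the torus with at most $k$ edges [Bender and Canfield 1986]. A Delaunay subdivision has at most $3n$ edges. This proves the upper bound of Theorem 1, and that of Theorem 2 when $\varepsilon$ is bounded below.

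Let $\varepsilon$ be small and scale $T$ to area $na$. Section 6 will show, independently of this section, that $F_{\min}\le(1+\varepsilon)F_{\rm hex}$. A tessellation counted by $\mathcal N(n,\varepsilon)$ thus has $E\le3\varepsilon n$. By Lemma 1(b), adding $O(\varepsilon n)$ diagonals turns its Delaunay subdivision into a triangulation with $O(\varepsilon n)$ vertices of degree other than six.

As in [Thurston 1998], make every triangle equilateral with unit sides. Mark the vertices of degree other than six, together with a maximal set of vertices at mutual graph distance at least $1/\varepsilon$. There are $O(\varepsilon n)$ marks, and every point is within $O(1/\varepsilon)$ of one.

This piecewise flat surface has a Delaunay triangulation with the marks as vertices [Bobenko and Springborn 2007]. Its circumdiscs are empty, so its edges have length $O(1/\varepsilon)$. Each of its triangles develops onto a triangle with vertices in $\Lambda$, which leaves $O(\varepsilon^{-4})$ choices up to translation.

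These lattice triangles and their gluing determine the original triangulation. The gluings number $e^{O(\varepsilon n)}$, and the choices of triangles and of diagonals number $e^{O(n\varepsilon\log(1/\varepsilon))}$. This proves the upper bound of Theorem 2.

### 4.3 Charts and charges

A set is *sound* if all cells within distance $10$ of it are regular. The energy it *carries* is the total excess of the seeds within distance $10$.

On a simply connected sound region there is a *chart*: a continuous orientation-preserving map $\xi$ that sends each Delaunay triangle affinely onto a triangle of $\Lambda$. It is unique up to a symmetry of $\Lambda$. On a triangle with vertex $x$ we have $\operatorname{dist}^2(D\xi,SO(2))\lesssim e(x)$.

Conversely, suppose the gradient of a Lipschitz map $\xi$ is uniformly close to a rotation $O$. Then $\xi^{-1}(\Lambda)$ consists of regular seeds, with $e(x)\lesssim\sup_{|x'-x|<3}|D\xi-O|^2$. We can therefore modify configurations by interpolating charts. Since $D\xi$ is constant on triangles of unit size, $L^2$ bounds on the gradient of a chart are also pointwise bounds.

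LEMMA 2. *There is $c_1>0$ with the following property. If a sound annulus with large radii $\rho$ and $2\rho$ carries energy at most $c_1$, the seeds in its outer disc can be replaced by regular seeds of total excess at most $c_0/2$. No other cell changes.*

PROOF: Cover the annulus by a bounded number of sectors and apply (1) and Poincaré's inequality. On each sector a chart differs from a rigid motion by a map $w$ with $\|Dw\|_2+\|w\|_2/\rho\lesssim\sqrt{c_1}$. Continuation around the annulus changes the chart by a symmetry of $\Lambda$, which must be the identity if $c_1$ is small. Interpolate between the chart and one rigid motion in the middle third of the annulus, and use the rigid motion inside. The resulting excess is $O(c_1)$. □

Let $\mathcal C$ be a sound, positively oriented simple loop along which a chart returns to itself plus a translation $b\in\Lambda$. This $b$ is the *Burgers vector*. Let $\nu$ be the measure that spreads mass $a/2$ uniformly over each Delaunay triangle, with degenerate faces triangulated arbitrarily. If $\xi_0$ is the initial value of the chart, define the *height*

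$$h=\nu(\operatorname{int}\mathcal C)-\frac12\oint_{\mathcal C}\xi\times d\xi-\frac12\,\xi_0\times b .$$

The height records, through the number of seeds enclosed, the lattice row on which a dislocation lies. It has the following properties.

(H1) It is unchanged when the loop or its base point moves through a sound region. This is Stokes' theorem, since $d\nu=\det D\xi\,dx$ there. It is additive when loops are joined, provided that all but one have $b=0$.

(H2) Replacing $\xi$ by $\xi+\lambda$ adds $b\times\lambda$ to $h$.

(H3) On a circle of radius $\rho\ge1$, $h=b\times\xi_0+O(\rho^2+E/c_0)$. Indeed, regular seeds are separated and there are at most $E/c_0$ others.

(H4) If $b\in U$, then $h\in a(\mathbb Z+\frac12)$.

To see (H4), take a loop of $l$ Delaunay edges enclosing $t$ triangles, so that $t\equiv l$ modulo $2$. Close its image by the edge $-b$. The signed area of the closed path is $at'/2$ with $t'\equiv l+1$. Then $h=a(t-t')/2-\xi_0\times b$, and $\xi_0\times b\in a\mathbb Z$.

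## 5. A TRAPPED DEFECT

### 5.1 Three dislocations

We recall the edge dislocations of isotropic linear elasticity [Hirth and Lothe 1982]. For $b\in\mathbb C$ there is a multivalued equilibrium displacement $v_b$, real-linear in $b$, that increases by $b$ around the origin. Its gradient $H_b$ is homogeneous of degree $-1$. Its stress exerts no net force or torque across circles, and for a constant $K>0$

$$\int_{\rho<|x|<\rho'}Q(H_b)=K|b|^2\log(\rho'/\rho).$$

Take $b_j=\omega^j$ for $j=0,1,2$, and put $H_z=\sum_jH_{b_j}(\cdot-z_j)$. Let $z_j=R\zeta_j$, with the $\zeta_j$ bounded and separated. Since $\sum b_j=0$, we have $H_z=O(R/|x|^2)$ at infinity.

Let $\chi_r$ vanish within distance $r$ of the $z_j$ and equal one beyond distance $2r$, with a fixed radial profile. The classical interaction formula gives, as $r/R\to0$,

$$\int\chi_rQ(H_z)=3K\log\frac Rr+K\Psi(\zeta)+\text{const}+o(1),\tag{3}$$

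$$\Psi(\zeta)=\sum_{j<k}\Big(\log|\zeta_j-\zeta_k|+\frac{2\,\big(b_j\cdot(\zeta_j-\zeta_k)\big)\big(b_k\cdot(\zeta_j-\zeta_k)\big)}{|\zeta_j-\zeta_k|^2}\Big).$$

LEMMA 3. *On the lines $\zeta_j=\omega^j(t_j+\mathrm i)$, $t_j\in\mathbb R$, the function $\Psi$ has a nondegenerate local minimum at $t_0=t_1=t_2=\sqrt3$.*

PROOF: Up to a constant, $\Psi=\sum_jf(x_j,y_j)$ with cyclic indices, where

$$x_j=\sqrt3+\frac{t_j-t_{j+1}}2,\qquad y_j=\frac{\sqrt3}2(t_j+t_{j+1}),\qquad f=\frac12\log(x^2+y^2)+\frac{2x^2}{x^2+y^2}.$$

At $(\sqrt3,3)$ we have $f_y=0$, $f_{xx}=1/24$ and $f_{yy}=1/8$. Every variation of $t$ satisfies $\sum\delta x_j=0$ and $\sum\delta x_j\delta y_j=0$. So the first variation vanishes, and the second is $\sum(\delta x_j^2/24+\delta y_j^2/8)$. This is positive unless $\delta t=0$. □

Put $\zeta_j^*=\omega^j(\sqrt3+\mathrm i)$ and $z_j^*=R\zeta_j^*$. Fix $\theta<1/10$ so that $\Psi(\zeta)-\Psi(\zeta^*)\gtrsim|\zeta-\zeta^*|^2$ on these lines whenever all $|\zeta_j-\zeta_j^*|\le2\theta$.

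### 5.2 Pinwheels

Let $R$ be a large integer and $\ell=\log R$. The sum $\sum_jv_{b_j}(x-z_j^*)$ has a single-valued branch of size $O(R/|x|)$ for $|x|\ge5R$. Cut it off at $|x|\approx R^2$, add $x$, and call the result $\xi^*$.

The *model of species $0$* consists of the points of $(\xi^*)^{-1}(\Lambda)$ outside discs of large fixed radius about the $z_j^*$. The *model of species $1$* has one more seed, at $z_0^*$. Taylor expansion of $W$ shows that both have $E=3K\ell+O(1)$.

Write $\|\lambda\|$ for graph distance in $\Lambda$, and $\operatorname{Hex}(z,r)$ for the corresponding ball.

DEFINITION 2. *Consider seeds $y(\lambda)$, $\|\lambda\|\ge10R$, such that $|y(\lambda+u)-y(\lambda)-u|\le\eta$ on every edge and $y(\lambda)-\lambda$ is constant far away. Add finitely many* free seeds *inside the polygon $y(\{\|\lambda\|=10R\})$. Put $o=y(10R)-10R$, and call the discs of radius $\theta R$ about $o+z_j^*$ the* holes. *The configuration is a* pinwheel *of species $\iota\in\{0,1\}$ if*

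*(i) every seed outside the holes is $\eta$-aligned;*

*(ii) the Burgers vector $b_j$ and height $h_j$ around each hole are those of the model of species $\iota$.*

*It is* strict *if every seed at distance at least $\theta R/2$ from all $o+z_j^*$ is $\eta/2$-aligned.*

In (ii) we use the circle of radius $2\theta R$ about $o+z_j^*$. The chart is the one with $\xi(y(\lambda))=\lambda$, continued inward without crossing the segments from $o$ to the holes. Given the edge bounds, conditions (i) and (ii) involve only the free seeds and the restriction of $y$ to $\operatorname{Hex}(0,20R)$.

By (H3) applied to the model, $h_j=R+O(\ell)$. Joining the three loops shows that the number of free seeds exceeds the number of sites they replace by $(h_0+h_1+h_2)/a+1/2$. This surplus is therefore $N_0+\iota$, where $N_0\asymp R$ is a fixed positive integer.

Let $E_\iota\le3K\ell+O(1)$ be the infimum of $E$ over pinwheels of species $\iota$.

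THEOREM 3. *For every sufficiently small $\eta$ and every sufficiently large $R$, depending on $\eta$, each pinwheel of species $\iota$ with $E\le E_\iota+1/R$ is strict.*

The proof is in Appendix A. The heights keep the three dislocations on their lines, and Lemma 3 confines them along the lines.

## 6. CONSTRUCTION OF STABLE CVTS

### 6.1 Many small perturbations of an elastic energy

For $w:\Lambda\to\mathbb C$, let $Dw(\lambda)=(w(\lambda+u)-w(\lambda))_u$, and let $\nabla w$ be the gradient of the piecewise affine interpolant.

Interpolating between $W$ and $q$ with a cutoff gives a smooth function $\widetilde W\ge0$ on $\mathbb C^6$. It equals $W$ when $\max|d_u|\le\eta$, and it satisfies $|D^2(\widetilde W-q)|\le C_0\eta$. Put $q^+=q+(C_0+1)\eta|\cdot|^2$.

The form $q(Dw)$ controls $|\operatorname{sym}\nabla w|^2$ on the adjacent triangles. For finitely supported $w$ and small $\eta$, Korn's inequality therefore gives

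$$\sum q(Dw)\asymp\sum q^+(Dw)\asymp\sum\widetilde W(Dw)\asymp\sum|Dw|^2.\tag{4}$$

For the same reason, $\sum\widetilde W$ is convex under finitely supported variations.

Divide $\Lambda$ into *blocks* of $L\times L$ sites in the basis $1,\omega$, and identify each block with a rhombus of area $aL^2$. A *square of level $k$* is a group of $2^k\times2^k$ blocks in the dyadic grid. For a block $\beta$, let $\beta^+$ be the union of the lattice triangles touching it.

For matrix fields put $\langle M,M'\rangle=(aL^2)^{-1}\int M:M'$, and let $\|\cdot\|_\beta$ be the corresponding norm on $\beta^+$. Let $\mathcal H$ be the space of gradients $\nabla w$ on $\beta^+$, identified by translation for different blocks. Given a constant $C_*$, a *response* is a concave function $f$ on $\mathcal H$ with $|f|\le C_*\eta$ on the ball of radius $4$.

Let $\mathcal D$ be a fundamental parallelogram of a sublattice $\Gamma\subset\Lambda$, with shape in a fixed compact set. A block is *full* if $\beta^+\subset\mathcal D$, and $m\ge1$ denotes the number of full blocks. A set of full blocks is *sparse* if every level $k$ square of full blocks contains at most $4^{k+1}2^{-k/5}$ of them.

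Given a matrix $\sigma$ and a response $f_\beta$ for each block meeting $\mathcal D$, consider

$$\mathcal E(\varphi)=\frac1{aL^2}\sum_{\lambda\in\mathcal D}q^+(D\varphi)+\sum_\beta f_\beta(\nabla\varphi),\qquad\varphi(\lambda)-\sigma\lambda\ \text{ $\Gamma$-periodic}.$$

THEOREM 4. *Fix $C_*$ and the set of shapes, and let $\eta$ be sufficiently small. For any $L\ge10$ and any finite indexed family $\mathcal A$ of responses there is a matrix $\sigma_0$, $|\sigma_0|\le1/2$, such that every $\mathcal D$ admits at least $(|\mathcal A|/C)^m$ assignments of members of $\mathcal A$ to its full blocks with the following property.*

*Give arbitrary responses to the blocks that are not full, replace the responses on a sparse set arbitrarily, and let $|\sigma-\sigma_0|\le\eta m^{-1/10}$. Then $\mathcal E$ has a local minimizer with $\|\nabla\varphi\|_\beta\le2$ on every block.*

The proof is in Appendix B. Its point is that the bound on $\nabla\varphi$ contains no factor $\log m$.

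### 6.2 The response of a pinwheel

Fix $R$ as in Theorem 3, and take $\tau$ much smaller than $1/R$ and $\eta^2$. For each species fix a *reference pinwheel* with $E\le E_\iota+\tau$. Take $S\ge100R$ so large that both reference pinwheels are translates of $\Lambda$ outside $\operatorname{Hex}(0,S/2)$.

The *candidate sites* of a block are the sites of its middle ninth on a grid of spacing $100R$. In every full block choose one candidate $z$ and a species, and call $\operatorname{Hex}(z,S)$ a *box*. Let $A$ be a matrix near $I$.

A *state* consists of free seeds and of positions $y(\lambda)=\lambda+w(\lambda)$ for all sites at distance at least $10R$ from the chosen sites. We require that $y(\lambda+\gamma)=y(\lambda)+A\gamma$ for $\gamma\in\Gamma$. In each box we require the edge bounds and conditions (i) and (ii) of Definition 2. Nothing is required outside the boxes.

The *modified energy* $\widetilde E$ is the excess of the free seeds and of the vertices of their enclosing polygons, plus $\widetilde W(Dw)$ summed over all other sites.

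Call a site of a full block *inner* if it is at distance at least $3$ from the boundary of the block. For a displacement $w$, let $J_\beta(w)$ be the infimum of the modified energy of $\beta$ over states that agree with $w$ off the inner sites. Let $w^h$ minimize $\sum_\beta q^+(D\,\cdot)$ among lattice functions that agree with $w$ off the inner sites.

LEMMA 4. *For $L\ge CS/\eta$, the function $J_\beta(w)-\sum_\beta q^+(Dw^h)$ is concave, and its absolute value is at most $C\eta\sum_\beta|Dw|^2+C_R$. A competitor $w'$ within $1$ of the infimum satisfies $\sum_\beta|Dw'|^2\lesssim\sum_\beta|Dw|^2+C_R$.*

PROOF: Let $v=v^h$. The interior estimate for a constant-coefficient difference system satisfying (4) gives $|Dv|\lesssim\|Dv\|_{\ell^2(\beta)}/L$ on $\operatorname{Hex}(z,3S)$. A cutoff therefore produces $\tilde v$, constant on $\operatorname{Hex}(z,S+1)$ and equal to $v$ outside $\operatorname{Hex}(z,2S)$, with $\|D\tilde v-Dv\|_2\lesssim(S/L)\|Dv\|_2$. Hence

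$$\sum_\beta\big(q(D\tilde v)+C_0\eta|D\tilde v|^2\big)\le\sum_\beta q^+(Dv).$$

Adding $\pm\tilde v$ to a state translates its box rigidly, free seeds included. It follows that

$$J_\beta(w+v)+J_\beta(w-v)\le2J_\beta(w)+2\sum_\beta q^+(Dv),$$

which is the required midpoint concavity. Taking $v=w^h$ and inserting the reference pinwheel into $\tilde v$ gives $J_\beta(w)\le\sum_\beta q^+(Dw^h)+C_R$.

For the lower bound, extend a competitor $w'$ into $\operatorname{Hex}(z,10R)$ with Lipschitz constant $O(\eta)$. Its modified energy is at least $\sum_\beta\widetilde W(Dw')-C_R$. By orthogonality and (4), this is at least

$$\sum_\beta\Big(q^+(Dw^h)-C\eta|Dw^h|^2+c|Dw'-Dw^h|^2\Big)-C_R .$$

Also $\|Dw^h\|_2\lesssim\|Dw\|_2$ by (4). This proves both bounds, and a locally bounded midpoint concave function is concave. □

Define $\delta$ by $\delta^2aL^2=C_R/\eta$, with $C_R\ge1$ from the lemma, and put $w=\delta\varphi$. Dividing the function in Lemma 4 by $\delta^2aL^2$ gives a response $f_\beta(\nabla\varphi)$, with an absolute constant $C_*$.

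For a block that is not full, use $J_\beta(w)=\sum_{\beta\cap\mathcal D}\widetilde W(Dw)$ and $w^h=w$, with all sums restricted to $\mathcal D$. This also gives a response. With these choices

$$\delta^2aL^2\,\mathcal E(\varphi)\ge\sum_\beta J_\beta(\delta\varphi),\tag{5}$$

with equality when $\varphi=\varphi^h$ in every full block. Every local minimizer of $\mathcal E$ has this property, because the responses do not depend on the inner values.

### 6.3 Removal of the constraints

LEMMA 5. *Let $S$ and then $L$ be sufficiently large, and let $A=I+\delta\sigma$ with $|\sigma|\le1$. If $\mathcal E$ has a local minimizer $\varphi$ with $\|\nabla\varphi\|_\beta\le2$ on all blocks, then some state is a stable CVT of $\mathbb C/A\Gamma$. Its lattice triangles are Delaunay triangles, and $E\le C_Rm$.*

PROOF: Choose states $\mathbf X_i$ that agree with $\delta\varphi$ off the inner sites and approach all the infima $J_\beta$. By Lemma 4, each block has modified energy at most $C_R$ and $\sum_\beta|Dw|^2\le C_R$. Passing to a subsequence, assume that $\mathbf X_i\to\mathbf X$.

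Consider any state whose displacement off the inner sites is close enough to $\delta\varphi$. Extending these values harmonically and using equality in (5) gives

$$\widetilde E(\text{state})\ge\lim_i\widetilde E(\mathbf X_i).\tag{6}$$

We show that the constraints have uniform slack for large $i$. Call a ring $\{r\le\|\lambda-\lambda_0\|\le2r\}$ *quiet* if $\sum|Dw|^2\le\tau$ on it. By the pigeonhole principle, every range of radii below $L$ whose ratio exceeds a number $S'=S'(R,\tau)$ contains a quiet ring. Across a quiet ring we can interpolate between $w$ and its mean, in either direction. The interpolation costs $O(\tau)$ and has differences $O(\sqrt\tau)$.

First take a site at distance more than $4S'$ from the boxes. By (6) and convexity, the limiting displacement minimizes $\sum\widetilde W$ under variations near this site. Flattening it inside a quiet ring shows that the enclosed energy is $O(\tau)$. Flattening it outside the ring and applying (4) then gives $|Dw|\lesssim\sqrt\tau$ at the site.

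Next consider a box. Choose one quiet ring with radii in $[20R,S/2]$ and another with radii in $[2S+8S',L/10]$. Let $E_{\rm in}$ be the modified energy inside the first ring, and $E_{\rm mid}$ that between the rings. Replacing everything inside the second ring by a translated reference pinwheel gives, for large $i$,

$$E_{\rm in}+E_{\rm mid}\le E_\iota+C\tau .$$

Flattening $w$ outside the first ring gives a pinwheel in the plane whose energy lies between $E_\iota$ and $E_{\rm in}+C\tau$. This pinwheel is strict by Theorem 3. Moreover $E_{\rm mid}\lesssim\tau$. Flattening at both rings and applying (4) gives $|Dw|\lesssim\sqrt\tau$ between them.

Thus, for large $i$, every lattice edge of $\mathbf X_i$ is within $\eta/2$ of its ideal value and every pinwheel is strict. Any configuration of distinct seeds within a fixed small distance of $\mathbf X_i$ has the same Delaunay triangles outside the holes, and the same number of seeds inside each surrounding loop. It is therefore a state, and it has $\widetilde E=E$.

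Now (2), (6) and the continuity of $F$ show that $\mathbf X$ is a local minimizer of $F$. In particular its seeds are distinct, so it is itself such a state. □

### 6.4 Counting

Let $n^{-2/5}\le\varepsilon\le1/2$ and $L=\lceil L_0\varepsilon^{-1/2}\rceil$, where $L_0$ is a large constant. Let $\mathcal A$ consist of the responses of species $0$ at the candidate sites, so that $|\mathcal A|\ge L^2/C_R$. Theorem 4 supplies $\sigma_0$.

Write $T=\mathbb C/\Gamma_0$. For $t>0$, round a fixed basis of $t(I+\delta\sigma_0)^{-1}\Gamma_0$ to points of $\Lambda$, and let $\Gamma$ be the lattice they generate. The linear map $A$ carrying this basis to the corresponding basis of $t\Gamma_0$ is $I+\delta\sigma_0+O(1/t)$. The torus $\mathbb C/A\Gamma$ is a rescaled copy of $T$.

If all pinwheels have species $0$, a state has

$$[\Lambda:\Gamma]+N_0m=c't^2+O(t)$$

seeds, where $c'\asymp1$ does not depend on $t$. Choose $t$ so that this number is at most $n$ and within $O(\sqrt n)$ of it. Then $m\asymp n/L^2\gtrsim n^{3/5}/L_0^2$.

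Make up the difference by switching $O(\sqrt n)$ blocks to species $1$, taken from an evenly spaced subgrid. They form a sparse set for large $n$, because $\sqrt n/m=o(m^{-1/10})$. Also $\sigma=(A-I)/\delta$ satisfies $|\sigma-\sigma_0|\lesssim m^{-1/2}$.

Theorem 4 and Lemma 5 now give a stable CVT with exactly $n$ seeds for each of at least $(L^2/C_R)^m$ choices of sites. By (2) and the inequality $2|T|/a-n\le|T|^2/(a^2n)$, each satisfies

$$F\le(1+C_R/L^2)F_{\rm hex}\le(1+\varepsilon)F_{\rm hex}.$$

It remains to distinguish their types. Fix a flag, that is, a mutually incident vertex, edge and triangle, outside all the hexagons $\operatorname{Hex}(z,10R)$ about candidate sites. The triangles outside these hexagons form an edge-connected set. An isomorphism between two of our Delaunay subdivisions that preserves the flag must therefore fix all these triangles.

Such an isomorphism preserves the number of seeds in each candidate hexagon. Since $N_0>0$, these numbers identify the chosen sites. A type has at most $12n$ flags, so

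$$\mathcal N(n,\varepsilon)\ge(L^2/C_R)^m/(12n).$$

For large $L_0$ the logarithm of the right side is at least $m\log L\ge c\,n\varepsilon\log(1/\varepsilon)$. This completes the proof of Theorems 1 and 2. ■

## 7. CONCLUSION AND DISCUSSION

For constant density on a flat two-dimensional torus, the CVT energy has exponentially many combinatorially distinct local minimizers, and the nearly optimal types are an exponentially small minority. The constants are not explicit. We do not prove that the minimizers are nondegenerate, and a count of types says nothing about the sizes of their basins of attraction.

Bounded convex domains, which were the setting of [Liu et al. 2008], remain open. There one would have to control the boundary layer, which may emit dislocations that react with the pinwheels. In three dimensions our method would need an analogue of Lemma 1, and hence progress on Gersho's conjecture.

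## REFERENCES

ALICANDRO, R., DE LUCA, L., GARRONI, A., AND PONSIGLIONE, M. 2014. Metastability and dynamics of discrete topological singularities in two dimensions: a Γ-convergence approach. *Arch. Ration. Mech. Anal. 214*, 269–330.

AYDIN, A. D. AND IACOBELLI, M. 2026. Local crystallization in three-dimensional quantization. arXiv:2610.28547.

BENDER, E. A. AND CANFIELD, E. R. 1986. The asymptotic number of rooted maps on a surface. *J. Combin. Theory Ser. A 43*, 244–257.

BOBENKO, A. I. AND SPRINGBORN, B. A. 2007. A discrete Laplace–Beltrami operator for simplicial surfaces. *Discrete Comput. Geom. 38*, 740–756.

BOURNE, D. P., PELETIER, M. A., AND THEIL, F. 2014. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys. 329*, 117–140.

CAGLIOTI, E., GOLSE, F., AND IACOBELLI, M. 2018. Quantization of measures and gradient flows: a perturbative approach in the 2-dimensional case. *Ann. Inst. H. Poincaré C 35*, 1531–1555.

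DE LUCA, L., GARRONI, A., AND PONSIGLIONE, M. 2012. Γ-convergence analysis of systems of edge dislocations: the self energy regime. *Arch. Ration. Mech. Anal. 206*, 885–910.

DU, Q., FABER, V., AND GUNZBURGER, M. 1999. Centroidal Voronoi tessellations: applications and algorithms. *SIAM Review 41*, 637–676.

FEJES TÓTH, L. 1953. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer.

FRIESECKE, G., JAMES, R. D., AND MÜLLER, S. 2002. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math. 55*, 1461–1506.

GONZALEZ, I., CHOKSI, R., AND NAVE, J.-C. 2020. A simple geometric method for navigating the energy landscape of centroidal Voronoi tessellations. arXiv:2005.00094.

HASHIN, Z. AND SHTRIKMAN, S. 1962. On some variational principles in anisotropic and nonhomogeneous elasticity. *J. Mech. Phys. Solids 10*, 335–342.

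HIRTH, J. P. AND LOTHE, J. 1982. *Theory of Dislocations*, 2nd ed. Wiley.

HUDSON, T. AND ORTNER, C. 2014. Analysis of stable screw dislocation configurations in an anti-plane lattice model. arXiv:1403.0518.

JERRARD, R. L. 1999. Lower bounds for generalized Ginzburg–Landau functionals. *SIAM J. Math. Anal. 30*, 721–746.

KIEFFER, J. C. 1983. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory 29*, 42–47.

LIU, Y., WANG, W., LÉVY, B., SUN, F., YAN, D.-M., LU, L., AND YANG, C. 2008. On centroidal Voronoi tessellation — energy smoothness and fast computation. HKU CS Tech Report TR-2008-18.

LU, L., SUN, F., PAN, H., AND WANG, W. 2012. Global optimization of centroidal Voronoi tessellation with Monte Carlo approach. *IEEE Trans. Vis. Comput. Graph. 18*, 1880–1890.

LUO, S. AND XIE, B. 2026. On sharp stability of the BCC quantizer. arXiv:2610.26553.

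MÜLLER, S., SCARDIA, L., AND ZEPPIERI, C. I. 2014. Geometric rigidity for incompatible fields, and an application to strain-gradient plasticity. *Indiana Univ. Math. J. 63*, 1365–1396.

NEWMAN, D. J. 1982. The hexagon theorem. *IEEE Trans. Inform. Theory 28*, 137–139.

SANDIER, E. 1998. Lower bounds for the energy of unit vector fields and applications. *J. Funct. Anal. 152*, 379–403.

STILLINGER, F. H. 1999. Exponential multiplicity of inherent structures. *Phys. Rev. E 59*, 48–51.

THURSTON, W. P. 1998. Shapes of polyhedra and triangulations of the sphere. *Geom. Topol. Monogr. 1*, 511–549.

TOLAND, J. F. 1978. Duality in nonconvex optimization. *J. Math. Anal. Appl. 66*, 399–415.

URSCHEL, J. C. 2017. On the characterization and uniqueness of centroidal Voronoi tessellations. *SIAM J. Numer. Anal. 55*, 1525–1547.

ZHANG, J., EMELIANENKO, M., AND DU, Q. 2012. Periodic centroidal Voronoi tessellations. *Int. J. Numer. Anal. Model. 9*, 950–969.

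## A. PROOF OF THEOREM 3

Suppose that along a sequence $R\to\infty$ there are pinwheels $\mathbf X$ with $E\le E_\iota+1/R$ that are not strict. Translate them so that the point $o$ of Definition 2 is the origin. We pass to subsequences freely.

Fix a small $\gamma\in(0,1/100)$, to be chosen in terms of $\eta$ and $\theta$. In this appendix, constants implied by $\lesssim$ do not depend on $\gamma$. Those in $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$ and on the sequence.

**Removal of small defects** – There are at most $C\ell$ irregular seeds. If a point is at distance $\rho\ge10$ from all seeds, the disc of radius $\rho/2$ about it is covered by irregular cells. Lemma 1(b) then gives $\rho^4\lesssim\ell$. In particular all cells have diameter at most $\ell$.

Apply Lemma 2 repeatedly, as long as some annulus with $\rho\le R^\gamma$ satisfies its hypotheses and surrounds an irregular cell. Each application lowers $E$ by at least $c_0/2$ and creates no irregular seed. Let $\mathbf X'$ be the final configuration and $n_1\lesssim\ell$ the number of applications.

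Nothing changes on the circles of radius $2\theta R$ about the $z_j^*$. Their Burgers vectors are preserved, and their heights change by $O(\ell R^{2\gamma})$. We now work with $\mathbf X'$.

**Reduction to boundedly many discs** – Cover the $20$-neighborhood of the irregular cells by at most $C\ell$ disjoint discs. We can arrange that each contains an irregular cell and has radius at least $\ell$, and that the total radius is at most $C\ell^2$. Let the radii grow at exponential rate one, merging touching discs into a disc whose radius is the sum. Run this process for time $\gamma\ell/2$.

At most $C\ell$ discs ever appear. A disc that lives for time $t$ sweeps out $\lfloor t/\log2\rfloor$ sound annuli of ratio two. Each carries energy more than $c_1$, since Lemma 2 no longer applies. All these annuli are disjoint, so the lifetimes add up to at most $C\ell$.

At some time there are therefore $N\lesssim1/\gamma$ discs. Hence all irregular cells lie within $R^\gamma$ of $N$ irregular seeds $x_1,\dots,x_N$, which lie in the holes.

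We may assume that $N$ is constant and that $\log|x_k-x_l|/\ell\to\alpha_{kl}\in[-\infty,1]$. Call $\alpha\in(\gamma,1)$ *generic* if it differs from all $\alpha_{kl}$. Then $\alpha_{kl}<\alpha$ is an equivalence relation. Choose a representative of each class, and call the discs of radius $R^\alpha$ about the representatives the *$\alpha$-discs*.

For some $\kappa>0$, these discs are at mutual distance at least $R^{\alpha+\kappa}$, and all irregular cells are within $R^{\alpha-\kappa}$ of their centers.

**A global orientation** – Fix a generic $\alpha_0<2\gamma$. Let $\rho_0=R^{\alpha_0}$, let $\Omega$ be the complement of the $\alpha_0$-discs, and let $d(x)$ be the distance to their centers.

From each $x\in\Omega$ some ray makes an angle at least $\pi/N$ with the directions of all the centers. At distance $t$ along this ray, $d\ge c_N(d(x)+t)$. Cover the ray by a chain of overlapping discs with radii about $d/2$, with $O(1)$ discs of each dyadic size.

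By (1), the rotations approximating a chart on consecutive discs differ by $O(\sqrt\ell/d)$. Far away $\mathbf X'$ is a translate of $\Lambda$. Summing along the chain, we find a chart on the disc of radius $d(x)/2$ about $x$ with $\|D\xi-I\|_2^2=O(\ell)$.

The other possible gradients differ from this one by rotations through multiples of $\pi/3$. So the selected gradients agree on overlaps and define a single curl-free field $I+H$ on $\Omega$.

Cut $H$ off between radii $\rho_0$ and $2\rho_0$ about each center. The resulting curl has mass $O(\sqrt\ell)$. Applying (1) on arbitrarily large squares gives

$$\int_\Omega|H|^2=O(\ell).\tag{7}$$

Now let a disc of radius $\ell^2$ in $\Omega$ carry energy $E'$. By (1) and (7), on this disc

$$H=H^\flat+H^\sharp,\qquad H^\flat\text{ constant},\qquad|H^\flat|^2=O(\ell^{-3}),\qquad\|H^\sharp\|_2^2\lesssim E'.\tag{8}$$

**Expansion of the energy** – Label the neighbors of a seed $x\in\Omega$ using the chart. Then $d_u=-Hu+O(|H|^2)$, with $H$ evaluated on either triangle next to the edge $u$. Choose a vector $g(x)$ with

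$$|g(x)|^2=e(x),\qquad g(x)=G_1\mathbf d+O(|\mathbf d|^2).$$

For small $\mathbf d$ take $G(\mathbf d)$. Otherwise any vector of the right length will do.

Below, $H^\circ$ is a sum of dislocation fields. The function $\chi$ is a cutoff supported in $\Omega$ that varies radially on finitely many disjoint annuli $\Sigma$ of ratio two. In every application the following hold on the support of $\chi$:

—$H-H^\circ=Dw$ for a single-valued $w$;

—$\|H^\circ\|_2^2=O(\ell)$;

—$\|H^\circ\|_\infty+\|DH^\circ\|_2+\|D(\chi H^\circ)\|_2=O(1/\rho_0)$.

We claim that

$$\sum\chi e=\sum\chi|g-\widehat{H^\circ}|^2+\int\chi Q(H^\circ)+\mathrm{Err}+o(1),\tag{9}$$

$$|\mathrm{Err}|\lesssim\sum_\Sigma\|\operatorname{sym}(H-H^\circ)\|_{L^2(\Sigma)}\|H^\circ\|_{L^2(\Sigma)}.$$

Expand $e=|g-\widehat{H^\circ}|^2+2g\cdot\widehat{H^\circ}-|\widehat{H^\circ}|^2$. In the middle term, share each directed edge equally between its two triangles. Every triangle receives each of the six directions once, with weight $1/2$, and has area $a/2+O(|H|)$. Hence

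$$\sum\chi\,g\cdot\widehat{H^\circ}=\int\chi Q(H,H^\circ)+O(\ell/\rho_0),\qquad\sum\chi|\widehat{H^\circ}|^2=\int\chi Q(H^\circ)+O(\ell/\rho_0),$$

where the errors are bounded using (7). This gives (9) with $\mathrm{Err}=2\int\chi Q(Dw,H^\circ)$.

Integration by parts moves $\mathrm{Err}$ onto the annuli $\Sigma$. On each of them we may subtract an infinitesimal rigid motion from $w$, since the stress of $H^\circ$ exerts no net force or torque. The inequalities of Korn and Poincaré then give the bound.

**One dislocation in each hole** – Let $[\alpha,\alpha']\subset[\alpha_0,1)$ consist of generic exponents. Take an $\alpha$-disc with Burgers vector $b$, and consider the annulus about it with radii $R^\alpha$ and $R^{\alpha'}$. On this annulus $\int|H|^2\gtrsim|b|^2(\alpha'-\alpha)\ell$, so $b=O(1)$ by (7).

Apply (9) with $H^\circ$ the field $H_b$ centered in the disc. It shows that the seeds in the annulus have excess at least $K|b|^2(\alpha'-\alpha)\ell-O(\sqrt\ell)$.

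Let $N(\alpha)$ be the number of $\alpha$-discs with $b\ne0$. Each hole contributes at least one, so $N(\alpha)\ge3$. Summing over disjoint annuli and using $E\le3K\ell+O(1)$ gives $\int_{\alpha_0}^1N(\alpha)\,d\alpha\le3$. Hence $N(\alpha_1)=3$ for some generic $\alpha_1\in(\alpha_0,5\alpha_0)$.

Put $\rho=R^{\alpha_1}\le R^{1/10}$. In hole $j$ exactly one $\alpha_1$-disc has a nonzero Burgers vector, which must be $b_j$. Let $z_j$ be its center, and call the other $\alpha_1$-discs *neutral*.

The chart fixes the seed $y(10R)$. Integrate $H$ from there along paths of length $O(R)$ made of boundedly many segments and circular arcs. The Cauchy–Schwarz inequality and (7) give $\xi(x)-x=O(\sqrt{R\ell})$. With (H1) and (H3), this yields

$$b_j\times z_j=h_j+O(R^{3/5})=R+O(R^{3/5}).\tag{10}$$

So $z/R$ is within $o(1)$ of the lines of Lemma 3, and

$$\Psi(z/R)-\Psi(\zeta^*)\ge c|z/R-\zeta^*|^2-o(1).\tag{11}$$

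**Choice of an annulus** – Apply (9) with $H^\circ=H_z$, cutting off between radii $\rho$ and $2\rho$ about all the $\alpha_1$-discs. The integral term is $3K\log(R/\rho)+O(1)$, and $\mathrm{Err}=O(\sqrt\ell)$. Therefore $\sum\chi|g-\widehat{H_z}|^2\lesssim\gamma\ell$.

By the pigeonhole principle there is $r\in[R^{2/3},R^{3/4}]$ such that the three annuli $r/4<|x-z_j|<8r$ avoid the doubled discs and satisfy $\sum|g-\widehat{H_z}|^2\lesssim\gamma$. Let $\Sigma_j=\{r/2<|x-z_j|<4r\}$.

Each $\Sigma_j$ carries energy $\lesssim1$, and each disc of radius $\ell^2$ meeting it carries energy $\lesssim\gamma$. By (7) and (8), on and next to $\Sigma_j$ we have $\sup|H|\lesssim\sqrt\gamma$ and $\int|H|^4\lesssim\gamma$.

We may therefore replace $g$ by $G_1\mathbf d$ in the bound above. The description of $\ker G_1$ then gives

$$\|\operatorname{sym}(H-H_z)\|_{L^2(\Sigma_j)}\lesssim\sqrt\gamma.\tag{12}$$

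The two distant dislocations contribute only $O(r/R)$ to this norm. By Korn's inequality, on $\Sigma_j$

$$\xi(x)=x+\mathrm i\vartheta_j(x-z_j)+v_{b_j}(x-z_j)+c_j+w_j(x),\qquad\|Dw_j\|_2+\frac{\|w_j\|_2}r\lesssim\sqrt\gamma.\tag{13}$$

Here $\vartheta_j=O(\sqrt\ell/r)$ is real and $c_j=O(R^{3/5})$. Also $|Dw_j|+|w_j|/r\lesssim\sqrt\gamma$ pointwise.

Apply (9) once more. This time let $\chi$ be the cutoff $\chi_r$ of (3), further cut off around the $n_2$ neutral discs that lie farther than $r$ from all $z_j$. By (12), the annuli about the $z_j$ contribute $\lesssim\sqrt\gamma$ to $\mathrm{Err}$.

Near a neutral disc $\|H_z\|_2=O(R^{-\kappa})$, so these discs contribute $o(1)$ both to $\mathrm{Err}$ and to the integral. Each of them contains an irregular seed. Writing $\mathrm{Rem}=\sum\chi|g-\widehat{H_z}|^2$, we obtain

$$\sum_{\mathbf X'}\chi_re\ge\int\chi_rQ(H_z)+\mathrm{Rem}+c_0n_2-C\sqrt\gamma-o(1).\tag{14}$$

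**Transplanting the cores** – We now build a competitor by moving the three cores to their ideal positions.

Let $h_j'$ be the height of the circle $|x-z_j|=r$ in $\mathbf X'$. By (H1), (H3) and (H4), $h_j-h_j'$ is $O(R^{3/5})$ and lies in $a\mathbb Z=b_j\times\Lambda$. Choose $\lambda_j\in\Lambda$ with

$$b_j\times\lambda_j=h_j-h_j',\qquad b_j\cdot\lambda_j=b_j\cdot(z_j^*-z_j)+O(1).$$

Within distance $O(r)$ of $z_j^*$, the model chart is $x+v_{b_j}(x-z_j^*)+c_j^*$, where $c_j^*=O(\ell)$, up to a term of size $O(r/R)$ and gradient $O(1/R)$. Put $z_j'=z_j+\lambda_j+c_j-c_j^*$. By (10),

$$z_j'-z_j^*=O(R^{3/5})=o(r).$$

Move the seeds of $\mathbf X'$ within $4r$ of $z_j$ by the rigid motion $x\mapsto z_j'+e^{\mathrm i\vartheta_j}(x-z_j)$, and add $\lambda_j$ to their chart. This cancels the rotation and the constant in (13). On the moved annulus, the new chart therefore differs from $\xi^*$ by a single-valued map that satisfies the same bounds as $w_j$.

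Interpolate between the two charts on $2r<|x-z_j'|<3r$, and use $\xi^*$ outside. Call the resulting configuration $\mathbf X''$. Its heights are $h_j'+b_j\times\lambda_j=h_j$ by (H2), and it agrees with the model outside the holes. So it is a pinwheel of species $\iota$.

Center the cutoffs at $z_j'$ for $\mathbf X''$. Then $\sum(1-\chi_r)e$ is the same for $\mathbf X'$ and $\mathbf X''$, up to $C\sqrt\gamma$ from the edge of the interpolation. Taylor expansion of $W$ gives

$$\sum_{\mathbf X''}\chi_re\le\int\chi_rQ(H_{z^*})+C\sqrt\gamma+o(1).$$

On the other hand, $E(\mathbf X')+c_0n_1/2\le E_\iota+1/R\le E(\mathbf X'')+1/R$. Combining these facts with (3), (11) and (14) yields

$$\frac{c_0}2n_1+c_0n_2+\mathrm{Rem}+c|z/R-\zeta^*|^2\le C\sqrt\gamma+o(1).$$

The constants here do not depend on $\gamma$. For small $\gamma$ we conclude that $n_1=n_2=0$ and $|z_j-z_j^*|<\theta R/4$. In particular $\mathbf X'=\mathbf X$.

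Take a seed at distance at least $\theta R/2$ from all $z_j^*$. The disc of radius $\ell^2$ about it lies in $\Omega$ and carries energy at most $2\,\mathrm{Rem}+o(1)\lesssim\sqrt\gamma$. By (8), $|H|\lesssim\gamma^{1/4}$ near the seed, so it is $\eta/2$-aligned when $\gamma$ is small. Thus $\mathbf X$ is strict, a contradiction. ■

## B. PROOF OF THEOREM 4

We pass to dual variables and constrain their averages at every scale. The constraints make the energy almost additive over squares. We then choose $\sigma_0$ so that none of them is active.

Put

$$s_k=\sqrt\eta\,2^{-k/10},\qquad r_k=2^kL.$$

All constants in this appendix are independent of $\eta$, $L$, $m$ and $\mathcal A$.

**Dual variables** – For $P\in\mathcal H$ put

$$c_\beta(P)=\max_{M\in\mathcal H,\ \|M\|_\beta\le3}\big(f_\beta(M)+\langle P,M\rangle\big).$$

By concavity, for $\|M\|_\beta<3$,

$$f_\beta(M)=\min_{P\in\mathcal H}\big(c_\beta(P)-\langle P,M\rangle\big).\tag{15}$$

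The minimizers in (15) are the negatives of the supergradients of $f_\beta$ at $M$. They form a compact convex set that depends upper semicontinuously on $M$. Their norms are at most $C_2\eta/2$ for a suitable constant $C_2$. If $\|P\|_\beta\le C_2\eta$, then $|c_\beta(P)|\lesssim\eta$.

For a family $P=(P_\beta)$, extend each $P_\beta$ by zero outside $\beta^+$. For a square $B$ put

$$P_B=\sum_{\beta\subset B}P_\beta,\qquad p_B=|B|^{-1}\int P_B.$$

Let $P^{\rm per}$ be the $\Gamma$-periodization of $\sum_\beta P_\beta$.

In $\mathcal E$, replace each $f_\beta(\nabla\varphi)$ by $c_\beta(P_\beta)-\langle P_\beta,\nabla\varphi\rangle$, and call the result $\mathcal L(\varphi,P)$. Its minimum over $\varphi$ is attained at $\nabla\varphi=\sigma+\Pi P^{\rm per}$ and equals

$$\mathcal F(P)=\text{const}+\sum_\beta\Big(c_\beta(P_\beta)-\sigma:p_\beta-\tfrac12\langle P_\beta,\Pi P^{\rm per}\rangle\Big).$$

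Here $\Pi=\nabla\mathcal G\nabla^*$ is symmetric, and $\mathcal G$ is the lattice Green's operator of $q^+$.

**Decay of interactions** – By (4), the symbol of $q^+$ is a trigonometric polynomial comparable to $|\zeta|^2I$ at frequency $\zeta$ in the Brillouin zone. The derivatives of order $i$ of its inverse are thus $O(|\zeta|^{-2-i})$.

A smooth dyadic partition in frequency gives $\Pi=\sum_{j\ge0}\Pi_j$. The piece $\Pi_0$ contains the frequencies $\gtrsim1/L$, and for $j\ge1$ the piece $\Pi_j$ contains those comparable to $1/r_j$. Every piece annihilates constants.

For $j\ge1$ the kernel of $\Pi_j$ is

$$O\big(r_j^{-2}(1+|x-x'|/r_j)^{-10}\big),$$

and each difference between adjacent triangles, in either variable, gains a factor $1/r_j$. The operator $\Pi_0$ is bounded on $L^2$ and obeys the same kernel bound for $|x-x'|\ge L$.

Call a matrix field *balanced* if its norm on every block is $O(s_0)$ and its mean on every square of level $j$ is $O(s_j)$.

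LEMMA 6. *Let $X$ and $Y$ be balanced. Then $\|\Pi Y\|_\beta\lesssim s_0$ for every block. Suppose further that $B$ is a square of level $k$, that $X$ is supported within $3L$ of $B$, and that $Y$ equals a constant of size $O(s_k)$ at the points of $B$ farther than $3L$ from $\partial B$. Then*

$$|\langle X,\Pi Y\rangle|\lesssim4^ks_k^2.$$

PROOF: Let $B'$ have level $j$. Let $|Z|\le1$, with oscillation $O(\rho/r_j)$ on sets of diameter $\rho\ge1$. Telescoping the values of $Z$ along nested squares gives

$$|\langle X1_{B'},Z\rangle|\lesssim4^j\sum_{i\le j}2^{i-j}s_i\lesssim4^js_j.\tag{16}$$

Apply this to $Y$ and the kernel of $\Pi_j$. For $j\ge1$ it shows that $\Pi_jY$ is $O(s_j)$, with differences $O(s_j/r_j)$. Together with the bound for $\Pi_0$, this proves the first assertion.

Using (16) on $B$ and its neighbors gives $|\langle X,\Pi_jY\rangle|\lesssim4^ks_ks_j$ for $j>k$. These terms add up to $O(4^ks_k^2)$.

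For $j\le k$, subtract the constant from $Y$. This preserves the bounds at levels up to $k$. For squares $B',B''$ of level $j$, two applications of (16), or the $L^2$ bound when $j=0$, give

$$|\langle X1_{B'},\Pi_j(Y1_{B''})\rangle|\lesssim4^js_j^2\big(1+\operatorname{dist}(B',B'')/r_j\big)^{-10}.$$

The supports now meet only near $\partial B$, so the sum over all pairs is $O(2^{k-j}4^js_j^2)$. Summing over $j\le k$ gives $O(4^ks_k^2)$. □

**Selection of patterns** – For a square $B$ of level $k$, let $\mathcal P_k$ be the set of families $(P_\beta)_{\beta\subset B}$ satisfying two conditions:

—$\|P_\beta\|_\beta\le C_2\eta$ for every block;

—$|p_{B'}-p_{B''}|\le s_j$ for any two sibling subsquares of level $j<k$.

For such a family, $X=P_B-p_B1_B$ is balanced.

A *pattern* $\pi$ assigns a member of $\mathcal A$ to each block of $B$. Define

$$u_\pi(P)=4^{-k}\Big(\sum_{\beta\subset B}c_\beta(P_\beta)-\tfrac12\langle X,\Pi X\rangle\Big).$$

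Both $u_\pi$ and $p_B$ are $O(\eta)$.

Let $B_1,\dots,B_4$ be the children of $B$, with corresponding fields $X_i$. Then $X=\sum_i\big(X_i+(p_{B_i}-p_B)1_{B_i}\big)$. In the expansion of $\langle X,\Pi X\rangle$, Lemma 6 applies to every term except the four terms $\langle X_i,\Pi X_i\rangle$. Hence

$$u_\pi(P)=\frac14\sum_iu_{\pi|B_i}(P|B_i)+O(s_k^2).\tag{17}$$

Partition the range of $p_B$ in $\mathbb R^4$ into cubes of diameter $s_k^2$. The *profile* of $\pi$ records, for each cube, the infimum of $u_\pi$ over families with mean in that cube, rounded to a multiple of $s_k^2$. There are $O(2^{4k/5})$ cubes and $O(2^{k/5})$ values, so there are at most $\exp(C2^k)$ profiles.

Let $\mathcal Z_0$ be a largest set of level $0$ patterns with a common profile. Inductively, among the patterns whose four children lie in $\mathcal Z_k$, let $\mathcal Z_{k+1}$ be a largest set with a common profile. Then

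$$4^{-k}\log|\mathcal Z_k|\ge\log|\mathcal A|-C\sum_j2^{-j}.\tag{18}$$

**Choice of the mean strain** – For $\pi\in\mathcal Z_k$ and $|\sigma'|\le1$, put

$$g_\pi(\sigma')=\max_{P\in\mathcal P_k}\big(\sigma':p_B-u_\pi(P)\big).$$

These functions are $C\eta$-Lipschitz, and for fixed $k$ they agree up to $O(s_k^2)$.

They also agree up to $O(s_k^2)$ with those of level $k+1$. One inequality is immediate from (17). For the other, take a maximizer on one child. The common profile provides families on the other three children with means within $s_k^2$ of its mean, and values of $u$ at most $O(s_k^2)$ larger. Together they form a member of $\mathcal P_{k+1}$, to which (17) applies.

Consequently there is a single $C\eta$-Lipschitz function $g$ with $|g_\pi-g|\lesssim s_k^2$ for all $k$ and all $\pi\in\mathcal Z_k$.

Let $\sigma_0$ maximize $g(\sigma')-C_3\eta|\sigma'|^2$ on the unit ball. For large $C_3$ we have $|\sigma_0|\le1/2$. With $p_0=2C_3\eta\sigma_0$,

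$$g(\sigma')\le g(\sigma_0)+p_0:(\sigma'-\sigma_0)+C_3\eta|\sigma'-\sigma_0|^2.$$

Define $\Delta_\pi(P)=u_\pi(P)-\sigma_0:p_B+g(\sigma_0)$. In the last inequality, take $\sigma'-\sigma_0$ of length $s_k/(2\sqrt\eta)\le1/2$ in the direction of $p_B-p_0$. For $\pi\in\mathcal Z_k$ we obtain

$$\min_{\mathcal P_k}\Delta_\pi\lesssim s_k^2,\qquad\Delta_\pi(P)\ge\frac{s_k}{2\sqrt\eta}|p_B-p_0|-Cs_k^2.\tag{19}$$

Thus an error of $O(s_k^2)$ in energy forces $|p_B-p_0|\lesssim\sqrt\eta\,s_k$. This is much smaller than the constraints allow.

**The constrained problem** – Call the maximal squares made of full blocks *roots*. Give each root of level $k$ any pattern from $\mathcal Z_k$. By (18), there are at least $(|\mathcal A|/C)^m$ such assignments. Fix one, along with the remaining responses and $\sigma$ as in the theorem.

Call $P$ *feasible* if $\|P_\beta\|_\beta\le C_2\eta$ on every block and, on every root $B$ of level $k$, we have $P|B\in\mathcal P_k$ and $|p_B-p_0|\le s_k$. The feasible set is compact and convex, and it is nonempty by (19).

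For feasible $P$, every level $j$ square of full blocks has $|p_B-p_0|\lesssim s_j$. A convex subset of $\mathcal D$ of diameter $O(r_j)$ is made up of $O(2^{j-i})$ such squares at each level $i$, together with parts of $O(2^j)$ blocks. The integral of $P^{\rm per}-p_0$ over this subset is therefore $O(s_jr_j^2)$.

In particular, the mean $\bar p$ of $P^{\rm per}$ is within $O(\sqrt\eta\,m^{-1/20})$ of $p_0$. It follows that $P^{\rm per}-\bar p$ is balanced. For squares larger than $\mathcal D$, we use here that complete periods contribute zero.

Let $P$ and $P'$ be feasible and differ only on a level $k$ square $B$ of full blocks, whose assigned pattern is $\pi$. Let $X$ and $X'$ be their centered fields on $B$, and put $Z=P_B'-P_B$. The quadratic part of $\mathcal F$ changes by

$$-\tfrac12\langle Z,\Pi(P^{\rm per}+P'^{\rm per})\rangle.$$

Away from $\partial B$, the balanced field $P^{\rm per}-\bar p-X$ equals $p_B-\bar p=O(s_k)$ in $B$. Lemma 6 thus lets us replace $P^{\rm per}$ by $X$, and likewise $P'^{\rm per}$ by $X'$, with error $O(4^ks_k^2)$. It also lets us replace $Z$ by $X'-X$.

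The sparse replacements contribute $O(\eta\,4^k2^{-k/5})=O(4^ks_k^2)$, and $|\sigma-\sigma_0|\le s_k^2$. Altogether

$$\mathcal F(P')-\mathcal F(P)=4^k\big(\Delta_\pi(P'|B)-\Delta_\pi(P|B)+O(s_k^2)\big).\tag{20}$$

**No constraint is active** – Let $P$ minimize $\mathcal F$ over the feasible set. We claim that every level $k$ square $B$ of full blocks satisfies

$$|p_B-p_0|\le C_4\sqrt\eta\,s_k.\tag{21}$$

We argue downward in $k$. Replace $P|B$ by a minimizer of $\Delta_\pi$, whose mean satisfies (21) by (19). If the new family is feasible, then (20) gives $\Delta_\pi(P|B)\lesssim s_k^2$. Then (19) gives (21), with a constant $C_4$ that does not depend on the induction.

Feasibility is clear when $B$ is a root. Otherwise, the means of $B$ and its siblings are within $\frac34s_k$ of the mean of their parent, which satisfies (21). For small $\eta$, the new mean of $B$ is therefore within $s_k$ of its old mean and of the means of its siblings.

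The mean of an ancestor of level $j$ moves by at most $4^{k-j}s_k\le s_j/2$. By (21) at level $j$, its constraints still hold. This proves the claim.

Let $\varphi$ minimize $\mathcal L(\cdot,P)$. By Lemma 6, $\|\nabla\varphi-\sigma\|_\beta\lesssim\sqrt\eta$, so $\|\nabla\varphi\|_\beta\le2$ on every block.

Replace a single $P_\beta$ by a minimizer in (15) for $M=\nabla\varphi$. This moves a level $j$ mean by $O(4^{-j}\eta)$, so it preserves feasibility by (21). Unless $P_\beta$ was already such a minimizer, the replacement lowers $\mathcal L(\varphi,\cdot)$ and hence $\mathcal F$.

Therefore every $P_\beta$ is a minimizer in (15). It follows that $\|P_\beta\|_\beta\le C_2\eta/2$ and $\mathcal E(\varphi)=\mathcal F(P)$. We have shown that every constrained minimizer of $\mathcal F$ lies in the interior of the feasible set.

**Return to the original variables** – Let $\mathcal M$ be the compact convex set of all families that attain (15) at $\nabla\varphi$. It contains $P$, and on it $\mathcal F\le\mathcal L(\varphi,\cdot)=\mathcal F(P)$.

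A segment in $\mathcal M$ starting at $P$ cannot reach the boundary of the feasible set, since that point would be a constrained minimizer. So $\mathcal M$ lies in the interior of the feasible set.

If $\varphi'$ is close to $\varphi$, upper semicontinuity shows that a family $P'$ attaining (15) at $\nabla\varphi'$ is feasible. Hence

$$\mathcal E(\varphi')=\mathcal L(\varphi',P')\ge\mathcal F(P')\ge\mathcal F(P)=\mathcal E(\varphi).$$

Thus $\varphi$ is the required local minimizer. ■
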